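# Improving on Model Selection for All Estimands at Once: The Optimal Order of Gain in the Orthogonal Limit Experiment

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Model averaging is often recommended over model selection, although the comparison depends on the estimand and on the unknown parameters. We ask how much a single scheme can gain over AIC if it must never be worse, for any estimand at any parameter value. We work in the Gaussian limit experiment of Hjort and Claeskens, with $q$ optional parameters.

The main theorem determines the order of this gain for all-subsets selection among orthogonal parameters. Put $\lambda_q=(\log q)^{1/2}\log\log q$, and let the standardised parameter vector $a$ have bounded components. The largest attainable gain, averaged over estimands, is of exact order $\lambda_q^{-1}+\lambda_q^{-1/2}\|a\|^2/q$. One explicit model average attains this order at all such $a$. The order is unchanged if only the $q$ individual parameters are protected and other risks may be inflated by a factor $q^\kappa$, with $\kappa<1/2$. The exponent $1/2$ is sharp.

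For arbitrary correlations, an improvement on AIC for all estimands exists whenever the list contains the full model and a model omitting exactly one parameter. For orthogonal parameters, nonnegative weights cannot give such an improvement. For orthogonal groups of at least two parameters each, no estimator can.

**KEY WORDS:** *AIC, domination, focus parameters, limit experiment, mean squared error matrix, model average estimators, negative weights*

## 1. Introduction and summary

Hjort and Claeskens (2003), hereafter HC, showed that the large-sample risks of post-selection and model average estimators can be compared inside one Gaussian experiment. They asked whether averaging has advantages over selection, and whether some averaging schemes have optimality properties (their questions (iii) and (vii), and their Section 10.5). Their numerical work favoured smoothing the AIC. They also stressed that the ranking of two schemes depends on the estimand.

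**1.1. The problem.** A scheme such as AIC is used without reference to an estimand, and the fitted model then serves many purposes. A replacement can be recommended without reservation if it is at least as precise for every estimand at every parameter value. We call such a replacement *safe*.

In the framework of HC, safety is an inequality between mean squared error matrices. It is much more demanding than domination in prediction risk, which compares only traces. We study when safe improvements exist and how large they can be.

**1.2. An illustration: smoothed AIC is not safe.** With orthogonal parameters, the limit experiment is $Z\sim N_q(a,I)$, and estimands correspond to linear combinations $\omega^ta$. AIC and smoothed AIC estimate $a_j$ by

$$Z_jI\{|Z_j|>\sqrt2\}\qquad\text{and}\qquad Z_j/\{1+\exp(1-\tfrac12Z_j^2)\}.$$

For $q=1$, HC find that smoothing lowers the risk at zero from 0.572 to 0.378, and the maximum risk from 1.650 to 1.551.

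Let $b$ and $\tilde b$ be the two bias functions. They are not proportional, by completeness of the normal family, because one rule jumps and the other does not. Choose $x_1,x_2$ with $b(x_1)\tilde b(x_2)\ne b(x_2)\tilde b(x_1)$. Let half the $a_j$ equal $x_1$ and half equal $x_2$. Take the unit vector $\omega$ with components proportional to $b(x_2)$ on the first half and to $-b(x_1)$ on the second.

For this estimand AIC is unbiased and has bounded risk, whereas smoothed AIC has squared bias of order $q$. Small changes in the individual biases can therefore add up to a large loss.

**1.3. Related work.** The mean squared error matrix is a classical criterion for comparing restricted and unrestricted least squares; see Toro-Vizcarrondo and Wallace (1968). It also underlies the tolerance ellipsoid in Section 10.3 of HC.

Pretest estimators are inadmissible for a given estimand (Cohen, 1965). Sclove, Morris and Radhakrishnan (1972) gave explicit improvements under summed squared error when at least three restrictions are tested together. Chen, Klusowski and Tan (2023) showed that a form of stacking dominates AIC and BIC in prediction risk, for nested models whose dimensions differ by at least three. These results do not supply one improvement for all estimands. Theorem 3.2 shows that none exists in the known-variance pretest problem of Sclove et al.

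Breiman (1996) and Bühlmann and Yu (2002) studied the variance saved by smoothing unstable decisions. Peng and Yang (2022) and Cui and Yang (2026) compare the oracle prediction risks of averaging and selection. Armstrong, Kline and Sun (2023) optimise risk trade-offs for one estimand. The conflict between total and individual risk goes back to Efron and Morris (1972). I know of no earlier determination of the largest improvement on a selection rule in the matrix order.

The proofs borrow several ideas. The risk calculus is that of Brown (1971) and Stein (1981), and the integration of a risk inequality follows Hodges and Lehmann (1951). Shao and Strawderman (1994) improved an estimator by perturbing it where it fails to be smooth. Priors that cannot be detected are standard in minimax testing (Baraud, 2002). Gaussian convolution hides high frequencies, a fact central to deconvolution (Carroll and Hall, 1988).

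**1.4. The present article.** Section 2 sets out the framework. Section 3 constructs safe improvements for arbitrary correlations, given a candidate model that omits just one parameter, and identifies two obstructions. Section 4 contains the main result, which gives matching upper and lower bounds on the gain for orthogonal parameters. Concluding remarks are in Section 5, and the proofs are collected in Section 6.

## 2. A framework for comparing schemes across estimands

**2.1. The limit experiment.** In HC, the optional parameters lie at $\gamma_0+\delta/\sqrt n$, with $\delta\in\mathbb R^q$. The rescaled full-model estimator converges to

$$D\sim N_q(\delta,K),$$

where $K$ is positive definite and is known in the limit. The model retaining the parameters in $S$ gives the estimator $\hat\delta_S$, the projection of $D$ on $\{\delta:\delta_{S^c}=0\}$ in the $K^{-1}$ metric. A model average is

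$$\tilde\delta=\sum_Sw(S\mid D)\hat\delta_S,\qquad\sum_Sw(S\mid D)=1.$$

As in HC, the weights need not be nonnegative.

Theorem 4.1 of HC shows that the limit distribution of the corresponding estimator of a smooth estimand has mean squared error

$$\tau_0^2+\omega^t\tilde M(\delta)\omega,\qquad\text{where }\tilde M(\delta)=E(\tilde\delta-\delta)(\tilde\delta-\delta)^t.$$

Here $\tau_0$ and $\omega\in\mathbb R^q$ depend on the estimand but not on the weights. All results below concern this experiment. It is exact for normal linear regression with known variance and a full-rank design.

Let $\hat\delta$ be a post-selection estimator, with risk matrix $M(\delta)$. An estimator $\tilde\delta$, which need not be a model average, is *safe* if $\tilde M(\delta)\le M(\delta)$ for every $\delta$. Matrix inequalities refer to the positive semidefinite order. Randomised estimators may be disregarded, by the Rao–Blackwell theorem.

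**2.2. Selection rules.** Rescale the parameters so that $K_{jj}=1$. Fix a list of models containing the full model, and select the one that maximises $\ell_S(D)$, where

$$\ell_S(d)=p_S-\tfrac12d_{S^c}^t(K_{S^cS^c})^{-1}d_{S^c},\qquad\ell_{\rm full}=0.\tag{2.1}$$

AIC has $p_S=q-|S|$, and other penalised likelihood criteria have other constants $p_S$. Put

$$m(d)=\exp\{\max_S\ell_S(d)\}.$$

Since $\hat\delta_S=D+K\nabla\ell_S(D)$, the post-selection estimator is almost surely

$$\hat\delta=D+K\nabla\log m(D).\tag{2.2}$$

Wherever $S$ is selected we have $\ell_S\ge0$, so $d_{S^c}$ is bounded there. Hence $\log m$ is nonnegative, bounded and Lipschitz.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and

$$\rho(x)=1/(1+x^2),\qquad G(x)=x/(1+x^2).$$

## 3. When can selection be safely improved?

**3.1. Arbitrary correlations.** Write $(-j)$ for the model that omits only parameter $j$. Let $\mathcal I$ be the set of $j$ for which this model is in the list and $p_{(-j)}>0$. Put $c_j=(2p_{(-j)})^{1/2}$.

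Let $N$ be the continuous odd function equal to $-x$ on $[0,1]$, to $x-2$ on $[1,2]$, and to zero beyond 2. Define

$$F_j(x)=\varepsilon N\Big(\frac{x-c_j}{\varepsilon}\Big)+\varepsilon^{5/2}G(x),\qquad
\tilde\delta=\hat\delta+\sum_{j\in\mathcal I}\frac{F_j(D_j)}{D_j\,m(D)}\big(\hat\delta_{\rm full}-\hat\delta_{(-j)}\big).\tag{3.1}$$

For small $\varepsilon$ this is a model average with bounded weights.

**THEOREM 3.1.** *Consider any $K$ and any rule (2.1) for which $\mathcal I$ is nonempty. There are $\varepsilon_0>0$ and $C<\infty$, depending on $K$ and the rule, such that for $0<\varepsilon\le\varepsilon_0$ the estimator (3.1) satisfies*

$$\omega^t\{M(\delta)-\tilde M(\delta)\}\omega\ge C^{-1}\varepsilon^{5/2}\sum_{j\in\mathcal I}\frac{(K\omega)_j^2}{1+\delta_j^2}\qquad\text{for all }\omega\text{ and }\delta.$$

For all-subsets AIC the improvement is strict for every $\omega\ne0$. For AIC on a nested list whose last step adds one parameter, it is strict whenever the two largest models estimate $\omega^t\delta$ differently.

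**3.2. Two obstructions.** Suppose that $K$ is block diagonal and that each block $U$ is retained or omitted as a whole. Put $Z_U=K_{UU}^{-1/2}D_U$, and retain $U$ when $\|Z_U\|>c_U$, where $c_U>0$. This is a rule of type (2.1), and AIC has $c_U^2=2|U|$.

**THEOREM 3.2.** *In this block-diagonal setting, let $\tilde\delta$ be safe. Then $\tilde\delta_U=\hat\delta_U$ almost everywhere in each of the following cases:*

*(a) the block $U$ has at least two parameters;*

*(b) the block $U$ has one parameter, and $\tilde\delta$ is a model average with nonnegative weights.*

For these rules, a safe improvement thus exists if and only if some block is a singleton, and it always requires negative weights. Groups of three or more allow a Stein-type improvement in total risk, but allow no safe improvement.

## 4. The largest attainable gain

**4.1. The main result.** Let $K$ be diagonal, and standardise to $Z\sim N_q(a,I)$. Fix $c>0$ and consider

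$$\hat a_j=Z_jI\{|Z_j|>c\},\qquad j=1,\dots,q.$$

All-subsets AIC has $c=\sqrt2$. The matrices $M(a)$ and $\tilde M(a)$ now refer to $\hat a$ and a competitor $\tilde a$. The competitor's gain is

$$\Gamma(a,\tilde a)=q^{-1}\operatorname{Tr}\{M(a)-\tilde M(a)\}.$$

This is the risk reduction averaged over all unit vectors $\omega$, on the scale where the full model has risk one.

For $B\ge1$, let $\mathcal C_q(B)$ be the class of all estimators satisfying

$$\tilde M_{jj}(a)\le M_{jj}(a)\ \text{ for every }j,\qquad\tilde M(a)\le B\,M(a),\qquad\text{for every }a\in\mathbb R^q.$$

These estimators harm no individual parameter, and multiply no other risk by more than $B$. The safe estimators form $\mathcal C_q(1)$. Put

$$\lambda_q=(\log q)^{1/2}\log\log q.$$

**THEOREM 4.1.** *In the orthogonal experiment, fix $c>0$, $L<\infty$ and $0\le\kappa<1/2$. There is a constant $C$ such that the following hold for all sufficiently large $q$.*

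*(i) There is a model average, depending only on $q$ and $c$, for which $M(a)-\tilde M(a)$ is positive definite at every $a\in\mathbb R^q$, and*

$$M(a)-\tilde M(a)\ge C^{-1}\operatorname{diag}\big(\lambda_q^{-1}+\lambda_q^{-1/2}a_j^2\big)\qquad\text{for }a\in[-L,L]^q.$$

*(ii) Every $\tilde a\in\mathcal C_q(q^\kappa)$ satisfies*

$$\Gamma(a,\tilde a)\le C\big(\lambda_q^{-1}+\lambda_q^{-1/2}\|a\|^2/q\big)\qquad\text{for every }a\in\mathbb R^q.$$

*(iii) Some $\tilde a\in\mathcal C_q(C\sqrt q)$ has $\Gamma(0,\tilde a)\ge1/C$.*

*In particular, uniformly over $a\in[-L,L]^q$ and $1\le B\le q^\kappa$,*

$$\sup_{\tilde a\in\mathcal C_q(B)}\Gamma(a,\tilde a)\asymp\frac1{(\log q)^{1/2}\log\log q}+\frac{\|a\|^2/q}{(\log q)^{1/4}(\log\log q)^{1/2}}.\tag{4.1}$$

The supremum allows arbitrary estimators, including those that pool information across coordinates or are tailored to the point $a$. The single model average in (i) comes within a constant factor of all of them.

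**4.2. A scheme with the optimal order of gain.** For a scalar function $f$ and $X\sim N(x,1)$, write

$$b_f(x)=Ef(X),\qquad r_f(x)=E\{X+f(X)-x\}^2=1+2b_f'(x)+Ef(X)^2.\tag{4.2}$$

Selection corresponds to $h(z)=-zI\{|z|\le c\}$. Put

$$\beta(x)=-b_h(x),\qquad A(x)=Eh(X)^2,\qquad J(x)=c^2\{\phi(c-x)+\phi(c+x)\}.$$

Suppose we give weight $t$ to the full model and weight $s=1-t$ to the selected model. Since $z+h(z)=0$ wherever $h(z)\ne0$, the risk becomes

$$r_{sh}(x)=r_h(x)-2t\,x\beta(x)+t^2A(x).\tag{4.3}$$

For small $t>0$ this gains order $t$ away from zero and loses order $t^2$ at zero. We pay for that loss by modifying the rule near its jumps.

With $R\ge1$ a sufficiently large constant depending on $c$, set

$$\nu=\lceil1000\log q\rceil,\qquad\Lambda=\sqrt{3\nu},\qquad\Omega=R\Lambda\log\nu,\qquad t=e^{-c^2/4}(16c\,\Omega)^{-1/2}.$$

Let $k$ be the kernel with Fourier transform $\hat k(\xi)=1-\tanh^{2\nu}(\xi/\Lambda)$, and define

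$$g(z)=-\tfrac12c\operatorname{sign}(z)I\{|z|\le1/\Omega\},\qquad F=g-k*g,\qquad\gamma(z)=F(z-c)+F(z+c).$$

The estimator is

$$\tilde a_j=Z_j+f(Z_j),\qquad f=(1-t)h+\gamma+q^{-2}G.\tag{4.4}$$

The function $g$ splits each jump into two smaller ones, which saves variance. Subtracting $k*g$ removes almost all the resulting change in bias. The term $q^{-2}G$ protects large parameter values.

The function $f$ is odd, bounded, and smooth near zero. Thus $W(z)=1+f(z)/z$ is bounded, and (4.4) is the model average with weights

$$w(S\mid Z)=\prod_{j\in S}W(Z_j)\prod_{j\notin S}\{1-W(Z_j)\}.$$

**PROPOSITION 4.1.** *For fixed $c>0$ and all sufficiently large $q$, the estimator (4.4) satisfies, for every $a\in\mathbb R^q$,*

$$M(a)-\tilde M(a)\ge\operatorname{diag}\Big[2t\,\beta(a_j)\{a_j-\beta(a_j)\}+\frac{J(a_j)}{16\,\Omega}\Big].$$

**4.3. Why the order cannot be improved.** The matrix inequality forces a competitor's bias vector to lie close to a multiple of the selection bias vector. A prior that moves slightly fewer than $\sqrt q$ coordinates turns this into a constraint on scalar estimators, while hardly changing the distribution of the data. The following lemma then applies.

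**LEMMA 4.1.** *There are constants $C$ and $T_0$, depending only on $c$, with the following property. Suppose that $T\ge T_0$, that $r_f\le r_h$ on $\mathbb R$, and that for some real $s$,*

$$\int_{-2T}^{2T}\{b_f(x)-sb_h(x)\}^2\,dx\le e^{-2T^2}.$$

*Then, for every $x$,*

$$r_h(x)-r_f(x)\le C\{(T\log T)^{-1}+x^2(T\log T)^{-1/2}\}.$$

**REMARK 4.1.** The proof explains the form of (4.1). The bias constraint excludes frequencies below order $T\asymp\sqrt{\log q}$ from $f-sh$. Domination at large parameter values forces $f-sh$ to decay quickly, and analytic continuation then widens the excluded band to order $T\log T$. Above that band a jump has energy of order $1/(T\log T)$, which is the gain at zero. By (4.3), this pays for a full-model weight of order $(T\log T)^{-1/2}$. ■

## 5. Concluding remarks

*5.1. Scope.* Theorem 3.1 allows any correlation structure but gives no rate in $q$. Theorem 4.1 assumes orthogonal parameters and a fixed threshold. As HC note in their Remark 5.1, one may always define submodels in orthogonalised coordinates, but this changes the list. The optimal order for the original submodels under general $K$ is not determined here.

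*5.2. Constants.* The constants in (4.4) were chosen to keep the proof short. They are not tuning recommendations for moderate $q$, and no leading constant in (4.1) is claimed.

*5.3. Negative weights.* Theorem 3.2(b) concerns exact domination, and its proof uses large parameter values, where risk differences can be very small. It does not say that averages with nonnegative weights perform poorly for a given estimand.

*5.4. Focused schemes.* The upper bound concerns one fitted parameter vector used for all estimands. It does not apply to schemes whose weights depend on $\omega$, such as the smoothed FIC of HC.

## 6. Proofs of lemmas and theorems

The letter $C$ denotes a positive constant that may change from line to line. It may depend on $K$ and the rule in the proofs for Section 3. In the proofs for Section 4 it depends only on $c$, $L$ and $\kappa$.

For $X\sim N(x,1)$ we use the elementary facts

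$$EG(X)^2\le C\rho(x),\qquad x^2EG'(X)\to-1\quad\text{as }|x|\to\infty.\tag{6.1}$$

**LEMMA 6.1.** *Let $X\sim N(x,1)$ be independent of a variable $Y$ with a fixed distribution. Let $h(z,y)$ be bounded and vanish for $|z|>c$. Suppose that, as an estimator of $x$, $X+f(X,Y)$ has risk at most that of $X+h(X,Y)$ for every $x$. Then, for every $T$,*

$$E\int f(z,Y)^2\Phi(z-T)\,dz\le E\int h(z,Y)^2\Phi(z-T)\,dz+2(b_f-b_h)(T),\tag{6.2}$$

*where $b_f$ and $b_h$ are the biases. Moreover,*

$$E\int f(z,Y)^2\,dz\le E\int h(z,Y)^2\,dz.\tag{6.3}$$

**PROOF.** Identity (4.2) also holds in the presence of $Y$. Integrating the risk inequality gives

$$\int_T^{T'}E_xf^2\,dx\le\int_T^{T'}E_xh^2\,dx+2(b_f-b_h)(T)-2(b_f-b_h)(T').$$

Both risks are bounded, so both biases are bounded. Hence $\int E_xf^2\,dx$ is finite, and $b_f$ is square integrable. Thus $b_f\to0$ along suitable sequences tending to $\pm\infty$, while $b_h\to0$ at $\pm\infty$. Letting $T'\to\infty$ along such a sequence gives (6.2). Letting also $T\to-\infty$ gives (6.3). ■

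**PROOF OF THEOREM 3.1.** Let $e_j$ be the $j$th unit vector. Since $\hat\delta_{\rm full}-\hat\delta_{(-j)}=Ke_jD_j$, we have $\tilde\delta=\hat\delta+K\gamma(D)$. Here $\gamma_j(d)=F_j(d_j)/m(d)$, with $F_j=0$ for $j\notin\mathcal I$. The functions $\gamma_j$ are bounded and Lipschitz, and

$$\partial_i\gamma_j+(\partial_i\log m)\gamma_j=I\{i=j\}F_j'/m\quad\text{a.e.}$$

Stein's identity and (2.2) therefore give

$$K^{-1}(\tilde M-M)K^{-1}=E\{2\operatorname{diag}(F_j'/m)+\gamma\gamma^t\}\le\operatorname{diag}E\{2F_j'(D_j)/m(D)+qF_j(D_j)^2\}.\tag{6.4}$$

We used $\gamma\gamma^t\le q\operatorname{diag}(\gamma_j^2)$ and $m\ge1$.

Fix $j\in\mathcal I$ and take $\varepsilon\le1$. Write $D=Y+D_jKe_j$, where $Y$ is independent of $D_j$. Given $Y$, put

$$\mu(x)=\frac{\phi(x-\delta_j)}{m(Y+xKe_j)}=\min_S\phi(x-\delta_j)\exp\{-\ell_S(Y+xKe_j)\}.$$

This minimum has finitely many smooth pieces. Its distributional second derivative $\mu''$ consists of a density and nonpositive atoms. The selected $\ell_S$ and its first two derivatives are uniformly bounded, so the density is at most $C\rho(\delta_j)$ on $|x-c_j|\le2$.

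Let $B_0=\max_S(2p_S)_+^{1/2}$. Consider the event that all components of $Y+c_jKe_j$ other than the $j$th exceed $B_0$ in absolute value. These components are nondegenerate normal, with a covariance matrix free of $\delta$. The event contains a translated orthant whose vertex is within a bounded distance of their mean. Its probability is therefore at least $1/C$, uniformly in $\delta$.

Any model omitting $i$ has $\ell_S(d)\le p_S-d_i^2/2$. On the event above, only the full model and $(-j)$ can therefore be selected near $x=c_j$. There $1/m=\min\{1,e^{(x^2-c_j^2)/2}\}$, so $\mu''$ has an atom of size $-c_j\phi(c_j-\delta_j)$ at $c_j$.

The function $P(x)=\int_{-\infty}^xN$ is nonnegative, vanishes outside $[-2,2]$, and has $P(0)=1$. Two integrations by parts give

$$E\frac{N'((D_j-c_j)/\varepsilon)}{m(D)}=\varepsilon^2E\int P\Big(\frac{x-c_j}\varepsilon\Big)\mu''(dx)\le-C^{-1}\varepsilon^2\phi(c_j-\delta_j)+C\varepsilon^3\rho(\delta_j).$$

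Next, $G'(x)/m\le G'(x)/\sup m+I\{|x|\le1\}$. By (6.1), there is an $L_0$ such that

$$E\{G'(D_j)/m(D)\}\le-C^{-1}\rho(\delta_j)+CI\{|\delta_j|\le L_0\}.$$

Also $EF_j(D_j)^2\le C\varepsilon^3\rho(\delta_j)$. The $j$th entry on the right of (6.4) is thus at most

$$\big(C\varepsilon^3-C^{-1}\varepsilon^{5/2}\big)\rho(\delta_j)+\big[C\varepsilon^{5/2}I\{|\delta_j|\le L_0\}-C^{-1}\varepsilon^2\phi(c_j-\delta_j)\big].$$

For small $\varepsilon$, the square bracket is nonpositive for all $\delta_j$, and the first term is at most $-\varepsilon^{5/2}\rho(\delta_j)/(2C)$. ■

**PROOF OF THEOREM 3.2.** Standardise each block, so that $Z\sim N_q(a,I)$, and fix the means of the other blocks at zero. Write $c=c_U$.

(a) Take a unit vector $u\in\mathbb R^{|U|}$. Let $X=u^tZ_U$, let $V$ be the projection of $Z_U$ on $u^\perp$, and let $Y$ consist of $V$ and the other blocks. We use Lemma 6.1 with $f=u^t(\tilde a_U-Z_U)$ and $h=-XI\{\|Z_U\|\le c\}$.

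Give $V$ the mean $Tv$, where $T>0$ and $v\in u^\perp$ is a unit vector. Since $h=0$ when $\|V\|>c$, inequality (6.3) and a change of measure give

$$E_0\Big[e^{T(v^tV-c)}\int f(z,Y)^2\,dz\Big]\le C\qquad\text{for all }T>0.$$

Hence $f=0$ a.e. on $\{v^tV>c\}$. Using countably many $v$, we get $f=0$ a.e. on $\{\|V\|>c\}$.

Now let $u$ range over a countable dense subset of the sphere. For $\|Z_U\|>c$, the unit vectors with $\|Z_U\|^2-(u^tZ_U)^2>c^2$ form a relatively open set. This set is nonempty because $|U|\ge2$, so the chosen vectors in it span $\mathbb R^{|U|}$. Therefore $\tilde a_U=Z_U=\hat a_U$ a.e. outside the ball of radius $c$.

Inside the ball $\hat a_U=0$. At $a=0$, safety now gives $E\|\tilde a_U\|^2I\{\|Z_U\|\le c\}\le0$, which proves (a).

(b) Let $X=Z_U$, let $Y$ be the other coordinates, and put $f=\tilde a_U-X$. Nonnegative weights place $\tilde a_U$ between 0 and $X$, so $f(z,Y)\le0$ for $z>c$.

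For $T\ge c+1$, the first term on the right of (6.2) is at most $C\phi(T-c)$. By (6.3) and Cauchy–Schwarz, the same bound holds for the contribution of $\{z\le c\}$ to $(b_f-b_h)(T)$. The left side of (6.2) is nonnegative, so

$$E\int_c^\infty|f(z,Y)|\frac{\phi(T-z)}{\phi(T-c)}\,dz\le C.$$

The ratio tends to infinity with $T$ for each $z>c$. By Fatou's lemma, $f=0$ a.e. on $\{z>c\}$. The case $z<-c$ is symmetric, and the comparison at $a=0$ finishes the proof as before. ■

**PROOF OF PROPOSITION 4.1.** Write $\Omega_0=\Lambda\log\nu$, so that $\Omega=R\Omega_0$, and put $s=1-t$. In Steps 1–3 the constants do not depend on $R$. Expectations are with respect to $X\sim N(x,1)$, and $q$ is large.

*Step 1: the kernel.* For real $u$ and $|v|\le1/2$ we have $\cos2v>0$, so

$$|\tanh(u+iv)|^2=\frac{\cosh2u-\cos2v}{\cosh2u+\cos2v}\le1,\qquad|1-\tanh^2(u+iv)|\le4e^{-2|u|}.$$

Thus $\hat k$ is analytic on $|\operatorname{Im}\xi|\le\Lambda/2$, and there

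$$|\hat k(\xi)|\le\min\{2,\,4\nu e^{-2|\operatorname{Re}\xi|/\Lambda}\}.$$

Shift the inversion integral to the lines $\operatorname{Im}\xi=\pm\Lambda/2$, and use Plancherel's theorem on these lines. This gives

$$|k(z)|\le C\Omega_0e^{-\Lambda|z|/2},\qquad\int k'(z)^2e^{\Lambda|z|}\,dz\le C\Omega_0^3.$$

Let $P(z)=\frac12c(\Omega^{-1}-|z|)_+$. Then $P'=g$, $\int P=c/(2\Omega^2)$ and $k*g=k'*P$. Since $\Lambda\le\Omega$, Minkowski's inequality gives

$$|k*P(z)|\le\frac{C}{R\Omega}e^{-\Lambda|z|/2},\qquad\int(k*g)^2e^{\Lambda|z|}\,dz\le\frac C{R^3\Omega}.\tag{6.5}$$

Similarly $|k*g(z)|\le Ce^{-\Lambda|z|/2}$, and hence

$$|\gamma(z)|\le C\min\{1,e^{-\Lambda(|z|-c)/2}\}.\tag{6.6}$$

*Step 2: the bias of $\gamma$.* For real $\xi$ we have $|\hat\gamma(\xi)|\le C(\xi/\Lambda)^{2\nu}$. Fourier inversion and $(2\nu-1)!!\le\nu^\nu$ give

$$|b_\gamma(x)|+|b_\gamma'(x)|\le C\int(1+\xi^2)(\xi/\Lambda)^{2\nu}e^{-\xi^2/2}\,d\xi\le C\nu3^{-\nu}.$$

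For $|x|>\Lambda/4$, split according to whether $|X|\le|x|/2$, and use (6.6). This gives

$$E(1+|X-x|)|\gamma(X)|+J(x)\le Ce^{-\Lambda|x|/40}\le Ce^{-\Lambda^2/200}\rho(x)\le q^{-10}\rho(x).\tag{6.7}$$

Using the first bound for $|x|\le\Lambda/4$ and (6.7) elsewhere, we obtain

$$|b_\gamma(x)|+|b_\gamma'(x)|\le q^{-10}\rho(x)\qquad\text{for all }x.\tag{6.8}$$

*Step 3: the saving at the jumps.* Let $|x|\le\Lambda/4$. Write $\gamma=\gamma_1-\gamma_2$, where $\gamma_1$ contains the two translates of $g$ and $\gamma_2$ those of $k*g$.

Within distance $1/\Omega$ of $\pm c$, the density of $X$ is $\phi(\pm c-x)\{1+o(1)\}$. This holds uniformly in $x$, because $\Lambda/\Omega\to0$. Since $s\to1$, the function $2sh\gamma_1+\gamma_1^2$ equals $-3c^2/4+o(1)$ on the inner side of each jump, and $c^2/4$ on the outer side. Hence

$$E(2sh\gamma_1+\gamma_1^2)=-\{\tfrac12+o(1)\}J(x)/\Omega,\qquad E\gamma_1^2\le J(x)/\Omega.$$

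For all $z$ we have $\phi(\pm c+z-x)\le\phi(\pm c-x)e^{\Lambda|z|/3}$. By (6.5),

$$E\gamma_2^2\le CJ(x)/(R^3\Omega).$$

To bound $Eh\gamma_2$, integrate by parts on $[-c,c]$, using $k*g=(k*P)'$. The derivative of $z\phi(z-x)$ on this interval is at most $C\Lambda\phi(z-x)$ in absolute value. Therefore

$$|Eh\gamma_2|\le\frac{CJ(x)}{R\Omega}\Big(1+\Lambda\int e^{-\Lambda|z|/6}\,dz\Big)\le\frac{CJ(x)}{R\Omega}.$$

Bound $E\gamma_1\gamma_2$ by Cauchy–Schwarz, and fix $R$ large enough. Then $E(2sh\gamma+\gamma^2)\le-J(x)/(4\Omega)$ for $|x|\le\Lambda/4$. Together with (6.7) and (6.8), this yields

$$2b_\gamma'(x)+E(2sh\gamma+\gamma^2)\le-J(x)/(4\Omega)+Cq^{-10}\rho(x)\qquad\text{for all }x.\tag{6.9}$$

*Step 4: the matrix inequality.* Put $\Delta=b_f-sb_h$, and write $v_f=r_f-b_f^2$ for the variance. By (6.1) and (6.8), $\Delta(x)^2\le Cq^{-4}\rho(x)$. Let $\mathbf b$ and $\boldsymbol\Delta$ be the vectors with components $b_h(a_j)$ and $\Delta(a_j)$. By independence,

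$$M-\tilde M=\operatorname{diag}\{(v_h-v_f)(a_j)\}+\mathbf b\mathbf b^t-(s\mathbf b+\boldsymbol\Delta)(s\mathbf b+\boldsymbol\Delta)^t.$$

Cauchy–Schwarz gives $(su+v)^2\le u^2+v^2/(1-s^2)$ for real $u,v$. Also $1-s^2\ge t$ and $\boldsymbol\Delta\boldsymbol\Delta^t\le q\operatorname{diag}\{\Delta(a_j)^2\}$. Therefore

$$M-\tilde M\ge\operatorname{diag}\{H(a_j)\},\qquad H=v_h-v_f-q\Delta^2/t.$$

It remains to bound $H$ from below. By (4.3),

$$v_h-v_{sh}\ge2t\beta(x)\{x-\beta(x)\}-t^2A(x).$$

For $|z|\le c$ we have $\phi(z-x)\le e^{c^2/2}\phi(|x|-c)$. Thus $A\le2ce^{c^2/2}J$, and so $t^2A\le J/(8\Omega)$. Expanding (4.2) gives

$$r_f=r_{sh}+2b_\gamma'+E(2sh\gamma+\gamma^2)+q^{-2}\{2b_G'+2E(sh+\gamma)G\}+q^{-4}EG^2.$$

By (6.6), $|E(sh+\gamma)G|\le Ce^{-|x|}$. Furthermore, $b_f^2\ge s^2b_h^2-Cq^{-2}e^{-|x|}$. Combining these bounds with (6.9), we find

$$H(x)\ge2t\beta(x)\{x-\beta(x)\}+\frac{J(x)}{8\Omega}+q^{-2}\Big\{-2b_G'(x)-Ce^{-|x|}-\frac{C\rho(x)}{qt}\Big\}.$$

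Here $qt\to\infty$. By (6.1), the expression in braces is positive for $|x|\ge L_0$, where $L_0$ does not depend on $q$. On $|x|\le L_0$ it is bounded, while $J$ is bounded away from zero and $q^{-2}=o(1/\Omega)$. The last term is therefore at least $-J(x)/(16\Omega)$ everywhere. ■

**PROOF OF LEMMA 4.1.** In this proof, put $\gamma=f-sh$, $t=1-s$ and $\Omega=T\log T$. We take $T$ large.

*Step 1: pointwise control of the bias.* By (6.3), $\|f\|_2\le\|h\|_2$, with norms taken with respect to Lebesgue measure. Hence $|b_f|\le C$, and the integral assumption forces $|s|\le C$. It follows that $\|\gamma\|_2\le C$, so $b_\gamma$, $b_\gamma'$ and $b_\gamma''$ are bounded by $C$.

If $|b_\gamma|$ takes the value $y$ in $[-2T,2T]$, the bound on $b_\gamma'$ makes the integral of $b_\gamma^2$ over this interval at least $y^3/C$. This gives the first of the bounds

$$|b_\gamma(x)|\le Ce^{-2T^2/3},\qquad|b_\gamma'(x)|\le Ce^{-T^2/3}\qquad(|x|\le2T).\tag{6.10}$$

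The second follows from Taylor's formula with step $e^{-T^2/3}$.

*Step 2: decay.* We have $b_f-b_h=b_\gamma-tb_h$. By (6.2) and (6.10),

$$\int f(z)^2\Phi(z-T)\,dz\le C\phi(T-c).$$

The inequality $\Phi(-u)\ge\phi(u)/(1+u)$, valid for $u\ge0$, shows that

$$\Phi(z-T)\ge\phi(T-c)\,e^{T(z-c)/3}/(1+T)\qquad\text{for }c\le z\le T.$$

Also $\gamma=f$ outside $[-c,c]$. Applying the same argument to $-f(-z)$, we obtain

$$\int_{c<|z|\le T}\gamma^2e^{T(|z|-c)/3}\,dz\le CT,\qquad\int_{|z|>T}\gamma^2\,dz\le C\phi(T-c).\tag{6.11}$$

Let $\gamma_0=\gamma I\{|z|\le T\}$. Its Fourier transform is entire. Since $2/7<1/3$, Cauchy–Schwarz and (6.11) give

$$|\hat\gamma_0(\xi)|\le Ce^{cT/7}\qquad\text{for }|\operatorname{Im}\xi|\le T/7.\tag{6.12}$$

*Step 3: low frequencies.* On $[-2T,2T]$, (6.10) and (6.11) give $|\gamma_0*\phi|\le C\phi(T-c)^{1/2}$. The integral of $|\gamma_0*\phi|$ outside this interval is at most $2\Phi(-T)\|\gamma_0\|_1$. Thus $\|\gamma_0*\phi\|_1\le e^{-T^2/5}$. Taking Fourier transforms gives

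$$|\hat\gamma_0(\xi)|\le e^{\xi^2/2-T^2/5}\le e^{-T^2/7}\qquad\text{for real }|\xi|\le T/3.\tag{6.13}$$

*Step 4: widening the band.* We use the two-constants theorem (Ransford, 1995, Section 4.3). Suppose an analytic function is bounded by $M_1$ on a domain and by $M_0$ on part of its boundary. The theorem bounds it by $M_0^uM_1^{1-u}$, where $u$ is the harmonic measure of that part.

Take the strip $|\operatorname{Im}\zeta|<1/7$ with the slit $[-1/3,1/3]$ removed, and let $u$ be the harmonic measure of the slit. Extended by 1 on the slit, $u$ is continuous and positive in the strip. It does not depend on $T$. Harnack's inequality on discs of radius $1/8$ gives $|u'(y)|\le16u(y)$ for real $|y|\ge1$. Hence $u(y)\ge C^{-1}e^{-16|y|}$ on the real line.

Apply the theorem to $\hat\gamma_0(T\zeta)$, using (6.12) and (6.13). For real $y$,

$$\log|\hat\gamma_0(Ty)|\le CT-C^{-1}T^2e^{-16|y|}.$$

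For $|y|\le(\log T)/32$, the negative term has size at least $T^{3/2}/C$. Therefore

$$|\hat\gamma_0(\xi)|\le e^{-T}\qquad\text{for real }|\xi|\le\Omega/32.\tag{6.14}$$

*Step 5: the risk.* The function $h(z)\phi(z-x)$ has $L^1$ norm and total variation bounded uniformly in $x$. Its Fourier transform is therefore at most $C/(1+|\xi|)$ in modulus.

Put $\sigma^2=E_0\gamma^2$. Splitting at $|z|=c+1$ and using (6.11) gives $\|\gamma_0\|_2^2\le C\sigma^2+CTe^{-T/3}$. Parseval's identity and (6.14) now give, for every $x$,

$$|E_xh\gamma|\le C\Omega e^{-T}+C\|\gamma_0\|_2\,\Omega^{-1/2}\le C\sigma\Omega^{-1/2}+C\Omega^{-1}.\tag{6.15}$$

By (4.2) and (4.3),

$$r_h(x)-r_f(x)=2t\,x\beta(x)-t^2A(x)-2b_\gamma'(x)-2sE_xh\gamma-E_x\gamma^2.\tag{6.16}$$

At $x=0$ the left side is nonnegative, so

$$t^2A(0)+\sigma^2\le C\sigma\Omega^{-1/2}+C\Omega^{-1}.$$

It follows that $\sigma+|t|\le C\Omega^{-1/2}$.

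Insert these bounds, with (6.10) and (6.15), in (6.16). Since $|x\beta(x)|\le Cx^2$, the assertion follows for $|x|\le2T$. For $|x|>2T$ it holds because $r_h\le C$ and $x^2\Omega^{-1/2}\ge1$. ■

**PROOF OF THEOREM 4.1.**

*Part (i).* The functions $\beta(x)=EXI\{|X|\le c\}$ and $x-\beta(x)=EXI\{|X|>c\}$ are odd and positive for $x>0$. Both have positive derivative at zero. Their product is thus nonnegative everywhere, and at least $x^2/C$ on $[-L,L]$. Also $J$ is positive and continuous, $\Omega\asymp\lambda_q$, and $t\asymp\lambda_q^{-1/2}$. The claim follows from Proposition 4.1.

*Part (ii).* Let $\tilde{\mathbf b}(a)$ and $\mathbf b(a)$ be the bias vectors of $\tilde a$ and $\hat a$, and put $Q=I+\mathbf b\mathbf b^t$. Then

$$\tilde{\mathbf b}\tilde{\mathbf b}^t\le\tilde M\le q^\kappa M\le Cq^\kappa Q.$$

Define $\boldsymbol\Delta(a)=Q^{-1}\tilde{\mathbf b}$ and $s(a)=\mathbf b^t\boldsymbol\Delta$. These are measurable in $a$, and

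$$\tilde{\mathbf b}=s\mathbf b+\boldsymbol\Delta,\qquad s^2+\|\boldsymbol\Delta\|^2=\tilde{\mathbf b}^tQ^{-1}\tilde{\mathbf b}\le Cq^\kappa.\tag{6.17}$$

Fix the point $a^0$ at which the gain is to be bounded, and set

$$\eta=\tfrac14(\tfrac12-\kappa),\qquad T=\tfrac13(\eta\log q)^{1/2},\qquad p=q^{-1/2-\eta}.$$

Let $\alpha_1,\dots,\alpha_q$ be independent. With probability $1-p$ let $\alpha_j=a_j^0$, and otherwise let $\alpha_j$ be uniform on $[a_j^0-3T,\,a_j^0+3T]$.

Define the scalar estimator $z+f_j(z)$ by fixing $Z_j=z$ in $\tilde a_j$ and averaging the other observations over their marginal distribution under this prior. Below, conditioning on $\alpha_j=x$ means fixing that coordinate and averaging over the others, which is meaningful for every real $x$. Jensen's inequality gives

$$r_{f_j}(x)\le E\{\tilde M_{jj}(\alpha)\mid\alpha_j=x\}\le r_h(x).$$

By (6.17),

$$b_{f_j}(x)=b_h(x)E\{s(\alpha)\mid\alpha_j=x\}+E\{\Delta_j(\alpha)\mid\alpha_j=x\}.$$

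Put $\bar s=Es(\alpha)$. The variables $E(s\mid\alpha_j)-\bar s$ are projections of $s$ on mutually orthogonal subspaces, so their variances sum to at most $Es^2$. Since $b_h$ is bounded,

$$\sum_jE\{b_{f_j}(\alpha_j)-\bar sb_h(\alpha_j)\}^2\le Cq^\kappa.$$

Keeping only the uniform part of each prior, we get

$$\sum_j\int_{a_j^0-3T}^{a_j^0+3T}(b_{f_j}-\bar sb_h)^2\,dx\le CTq^\kappa/p=CTq^{1-3\eta}.$$

Call $j$ exceptional if its integral exceeds $e^{-2T^2}$. As $e^{-2T^2}\ge q^{-\eta}$, there are at most $CTq^{1-2\eta}$ exceptional indices. For every other $j$,

$$r_h(a_j^0)-r_{f_j}(a_j^0)\le C\{\lambda_q^{-1}+\lambda_q^{-1/2}(a_j^0)^2\}.\tag{6.18}$$

If $|a_j^0|\le T$, this is Lemma 4.1, since the interval of integration contains $[-2T,2T]$ and $T\log T\asymp\lambda_q$. If $|a_j^0|>T$, it follows from $r_h\le C$.

It remains to return from the prior to the point $a^0$. Let $\mathcal L_j$ be the likelihood ratio of the marginal law of $(Z_i)_{i\ne j}$ with respect to its law at $a^0$. With $U,U'$ independent and uniform on $[-3T,3T]$,

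$$E_{a^0}\mathcal L_j^2=\{1+p^2(Ee^{UU'}-1)\}^{q-1}\le\exp(qp^2e^{9T^2})=\exp(q^{-\eta}).$$

By definition,

$$Z_j+f_j(Z_j)-a_j^0=E_{a^0}\{(\tilde a_j-a_j^0)\mathcal L_j\mid Z_j\}.$$

Since $\mathcal L_j$ is independent of $Z_j$, Cauchy–Schwarz gives $r_{f_j}(a_j^0)\le\tilde M_{jj}(a^0)\exp(q^{-\eta})$. Thus

$$M_{jj}(a^0)-\tilde M_{jj}(a^0)\le r_h(a_j^0)-r_{f_j}(a_j^0)+Cq^{-\eta}.$$

Average over $j$, using (6.18) and bounding each exceptional term by $C$. The additional contributions are $O(Tq^{-2\eta}+q^{-\eta})=o(\lambda_q^{-1})$, which proves (ii).

*Part (iii).* Let $f$ be the function (4.4) for one fixed, sufficiently large dimension, and put $\psi=f-h$. Then $r_f<r_h$ everywhere, $\psi$ is odd, and

$$|\psi(z)|\le C/(1+|z|),\qquad|b_\psi(x)|\le C|x|.$$

Let $\chi$ equal 1 on $(-\infty,1]$ and 0 on $[2,\infty)$, and be linear in between. Put

$$\chi_0=\chi\Big(\frac{\|Z\|^2-q}{\sqrt q}\Big),\qquad\chi_j=\chi\Big(\frac{\|Z\|^2-Z_j^2-q}{\sqrt q}\Big),\qquad\tilde a_j=\hat a_j+\chi_j\psi(Z_j).$$

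Since $\chi_j\in[0,1]$ is independent of $Z_j$, convexity of the loss gives

$$\tilde M_{jj}(a)\le r_h(a_j)-(E\chi_j)\{r_h(a_j)-r_f(a_j)\}.$$

No individual parameter is harmed. At $a=0$ the central limit theorem gives $E\chi_j\ge1/2$ for large $q$, so $\Gamma(0,\tilde a)\ge1/C$.

For a unit vector $\omega$, write $\omega^t(\tilde a-\hat a)$ as

$$\chi_0\sum_j\omega_j\{\psi(Z_j)-b_\psi(a_j)\}+\chi_0\sum_j\omega_jb_\psi(a_j)+\sum_j\omega_j(\chi_j-\chi_0)\psi(Z_j).$$

The first term has second moment at most $C$.

The second has second moment at most $C\|a\|^2\Pr\{\|Z\|^2\le q+2\sqrt q\}$. This is at most $C\sqrt q$, trivially if $\|a\|^2\le4\sqrt q$ and by Chebyshev's inequality otherwise.

In the third term, $|\chi_j-\chi_0|\le\min(1,Z_j^2/\sqrt q)$, so $|(\chi_j-\chi_0)\psi(Z_j)|\le Cq^{-1/4}$. This term is therefore at most $Cq^{1/4}$ in absolute value.

Hence $\tilde M\le2M+C\sqrt q\,I$. Finally, the variance $v_h(x)$ is positive and continuous, and tends to one at infinity. Thus $M\ge C^{-1}I$, and $\tilde M\le C\sqrt q\,M$. ■
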